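# RECOGNIZING FLAG POLYTOPES IS coNP-COMPLETE: THE COMPLEXITY OF LOGICAL RELATIONS IN LINEAR BILEVEL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongest logical relations on the tight constraints of a linear bilevel program are the minimal nonfaces of a polyhedron, i.e., the minimal sets of inequalities that cannot be tight together. A polytope is flag if all these sets are pairs. Recognizing flag polytopes from their facet inequalities is shown to be strongly coNP-complete, even for simple polytopes. Hence, unless P = NP, neither the minimal nonfaces of a simple polytope nor the anti-simplices of a point set can be listed in output-polynomial time. It is also coNP-complete to decide whether the tightness conditions of Hansen, Jaumard, and Savard characterize the follower's optimal solutions for all right-hand sides. Very long relations, however, are easy to find. For a nondegenerate pointed polyhedron with $N$ inequalities in $p$ variables, the minimal nonfaces with $\ell$ elements are listed in time $N^{O(\kappa+1)}$ times a polynomial in the input length, where $\kappa=\min\{\ell,\,p+1-\ell\}$. Under the exponential time hypothesis the exponent cannot be reduced to $o(\kappa)$.

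**Key words.** bilevel programming, logical relations, flag polytope, minimal nonface, anti-simplex, enumeration

**AMS subject classifications.** 90C60, 52B55, 68Q17

## 1. Introduction.

When one decision maker must anticipate the optimal reply of another, it is useful to know in advance which constraints can be binding in that reply. In linear bilevel programming this is the whole difficulty, for a linear program remains once the follower's tight constraints are known. The problem is strongly NP-hard (Hansen, Jaumard, and Savard [13]), and its decision version belongs to NP (Buchheim [6]). Exact methods usually branch on tightness (e.g., Bard and Moore [3]).

Hansen, Jaumard, and Savard read from the signs of the follower's data a family of *logical relations*, each stating that at least one constraint of a given set is tight. They use these relations to fathom, to fix variables, and to branch, and their two best branching rules give priority to relations with two terms. Two questions then arise. Can one tell whether the relations at hand are all that exist? Can all of them be generated with an effort polynomial in their number?

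Both questions concern the minimal nonfaces of a polyhedron. We answer them negatively, assuming P ≠ NP, even for bounded and nondegenerate polyhedra, whose vertices are easy to list. This also settles the generation of anti-simplices, a problem left open by Khachiyan, Boros, Borys, Elbassioni, and Gurvich [14]. We then locate the difficulty. In the absence of degeneracy, relations whose length is within a constant of the largest possible length can be listed in polynomial time, just as relations of constant length can.

Definitions and earlier work are given in §2. The hardness results are proved in §3. The algorithm is presented in §4 and an example in §5. Section 6 contains some final remarks.

## 2. Formulation.

In a linear bilevel program the leader chooses $x\ge0$ so as to maximize $c^1x+d^1y$ subject to $A^1x+B^1y\le b^1$, where $y$ solves the follower's problem

$$\max\{d^2y:\ B^2y\le b,\ y\ge0\},\qquad b=b^2-A^2x. \tag{1}$$

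All data are rational, and $B^2$ has $m_2$ rows and $n_2$ columns. Number the sign constraints $m_2+1,\dots,m_2+n_2$. Let $\alpha_i$ be 1 if constraint $i$ is tight and 0 otherwise. By [13, Thm. 4.1], every optimal solution of (1) satisfies

$$\sum_{i:\,B^2_{ij}>0}\alpha_i\ge1\quad\text{if } d^2_j>0,\qquad\qquad \alpha_{m_2+j}+\sum_{i:\,B^2_{ij}<0}\alpha_i\ge1\quad\text{if } d^2_j<0. \tag{2}$$

More generally, call a relation $\sum_{i\in I}\alpha_i\ge1$ *valid* if it holds at every optimal solution of (1) for every $b$.

Now consider any nonempty polyhedron $P=\{z\in\mathbb R^p:Az\le b\}$, with $p\geq 1$, given by $N$ inequalities. The *tight set* of $z\in P$ is the set of all inequalities that hold with equality at $z$. A set of inequalities is a *nonface* if it is contained in no tight set. Nonfaces that are minimal under inclusion are also known as missing faces.

We call $P$ *nondegenerate* if the rows of every tight set are linearly independent. A minimal nonface then has at most $p+1$ elements. By a *simple polytope* we mean a bounded nondegenerate polyhedron in which every inequality defines a facet. A polytope given by its facet inequalities is *flag* if every minimal nonface has two elements.

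PROPOSITION 2.1. *Suppose that $D=\{u\in\mathbb R^{m_2}:u\ge0,\ uB^2\ge d^2\}$ is nonempty, and number its inequalities in the order written. Then $\sum_{i\in I}\alpha_i\ge1$ is valid if and only if $I$ is a nonface of $D$.*

*Proof.* By complementary slackness, a feasible $y$ is optimal if and only if $\{i:\alpha_i=0\}$ is contained in a tight set of $D$. Moreover, every 0–1 vector $\alpha$ arises from some $b$ and some feasible $y$. □

Every simple polytope has the form $D$, as is seen by taking as coordinates the slacks of the inequalities tight at one vertex. So lower bounds for simple polytopes apply to the minimal valid relations of a follower. Nonfaces also occur on the primal side: a nonface $I$ of the polytope of all feasible pairs $(x,y)$ yields the relation $\sum_{i\in I}(1-\alpha_i)\ge1$.

An *anti-simplex* of a finite point set is a maximal subset whose convex hull does not contain the origin. Equivalently, it is a maximal feasible subsystem of a homogeneous system of strict inequalities. A listing algorithm is *output-polynomial* if its total time is polynomial in the lengths of its input and output.

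Earlier work falls under four headings.

(i) *Vertices.* Those of a simple polytope can be listed in output-polynomial time (Dyer [10], Avis and Fukuda [2]). For degenerate unbounded polyhedra this is impossible unless P = NP [14]. Testing degeneracy is NP-complete (Chandrasekaran, Kabadi, and Murty [7]).

(ii) *Dualization.* The minimal nonfaces of a polytope can be derived from its vertex list in time quasi-polynomial in the lengths of both lists (Fredman and Khachiyan [11]). But a cube has $2^p$ vertices and only $p$ minimal nonfaces.

(iii) *Feasible subsystems.* Their structure is studied by Amaldi, Pfetsch, and Trotter [1]. Generating the maximal subsets of a point set that lie in a *closed* halfspace through the origin is NP-hard (Boros et al. [4]). Anti-simplices correspond to *open* halfspaces. For differences of unit vectors they are maximal acyclic arc sets, which can be listed with polynomial delay (Schwikowski and Speckenmeyer [19]). Related problems for directed hypergraphs are treated by Kurita and Mann [16].

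(iv) *Algebraic methods.* Minimal nonfaces describe test sets for linear programs (Sturmfels and Thomas [21]). Nagel [18] bounds their number by means of Betti numbers of Stanley–Reisner rings, and §4 builds on that interpretation.

## 3. Complexity.

### 3.1. A family of simple polytopes.

Let $G=(V,E)$ be a simple graph whose vertex set is partitioned into nonempty parts $V_1,\dots,V_k$, with $k\ge3$ and no edge inside a part. An *independent transversal* consists of one vertex from each part, no two of them adjacent.

THEOREM 3.1. *Given $G$ and integers $\ell,h\ge k$, one can construct a simple polytope of dimension $\ell+h-1$ whose minimal nonfaces have either two or $\ell$ elements, those with $\ell$ elements being in bijection with the independent transversals of $G$. The time required is polynomial in $\ell$, $h$, and the size of $G$.*

We first treat the case $\ell=h=k$. Each part is represented by a planar region that is unbounded upward, with one bottom side for each vertex of the part. The heights in the $k$ regions have a large fixed sum, so every transversal is a nonface. An edge of $G$ is enforced by cutting off the face on which the constraints of its two endpoints are tight.

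A single cut would achieve nothing, since the new facet would replace the two endpoints in the long nonfaces (see §5). The main idea is to break the cut into $k-2$ facets, the $j$th of which can be reached only when region $j$ is far from its bottom. These facets then belong to no long minimal nonface. Two other ingredients are known: cutting off a face of codimension two preserves flagness (see Gal [12]), and the staircase triangulation of a product of two simplices is regular and flag (see De Loera, Rambau, and Santos [9]). We verify directly all that is needed.

Number the edges $1,\dots,m$ and identify each edge with its number. Choose a coloring $\chi:E\to\{1,\dots,q\}$ in which edges with a common endpoint have different colors. Let $V_i=\{(i,1),\dots,(i,r_i)\}$ and $r=\max_i r_i$. Put

$$\delta_e=4^{\chi(e)},\quad L=4^{q+1},\quad \Lambda=(r+1)^2L,\quad \rho_0=\Lambda+2mk,\quad R=k\rho_0,\quad M=R+mk.$$

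The *positions* of part $i$ are its vertices together with two *ends*, $(i,0)$ and $(i,r_i+1)$. The ends are not vertices of $G$. Introduce variables $t_i,\lambda_i$ for each part, and define

$$s_{i0}=t_i-L,\qquad s_{ia}=\lambda_i-at_i+a^2L\quad(1\le a\le r_i),\qquad s_{i,r_i+1}=(2r_i+1)L-t_i.$$

The polytope $P(G)$ is given by

$$s_v\ge0\qquad\text{for every position } v, \tag{3}$$

$$s_u+s_v\ge\delta_e+\frac{\lambda_j+e\,j}{M}\qquad\text{for every edge } e=\{u,v\}\text{ and every } j \text{ with } V_j\cap\{u,v\}=\emptyset, \tag{4}$$

$$\lambda_1+\dots+\lambda_k=R. \tag{5}$$

We regard it as a subset of $\mathbb R^{2k-1}$ by eliminating $\lambda_k$. Since $\lambda_i=s_{i0}+s_{i1}$, we have $0\le\lambda_i\le R$ on $P(G)$. Thus $P(G)$ is bounded, and on it the right-hand side of (4) lies in $[\delta_e,\delta_e+1]$.

LEMMA 3.2. *The following hold for each part $i$.*

(a) *If $s_{i0}\ge0$, $s_{i,r_i+1}\ge0$, and $\lambda_i\ge\Lambda$, then $s_v>L$ for all $v\in V_i$.*

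(b) *If* (3) *holds and $s_{ia},s_{ib}<L$, then $|a-b|\le1$.*

(c) *Let $Y$ consist of one vertex, or of two consecutive positions, of part $i$. Let values $\sigma_v\in[0,L]$ be given for $v\in Y$. Then there is a point $(t_i,\lambda_i)$, depending continuously on these values, at which $s_v=\sigma_v$ for $v\in Y$ and $s_v\ge L$ at the other positions of the part.*

*Proof.* For $1\le a\le r_i$ we have $\lambda_i-s_{ia}\le a(2r_i+1-a)L\le r(r+1)L<\Lambda-L$. This gives (a).

Put $g_a=(2a+1)L-t_i$ for $0\le a\le r_i$. Then $g_{a+1}=g_a+2L$, and

$$g_0=-s_{i0},\qquad g_a=s_{i,a+1}-s_{ia}\quad(1\le a<r_i),\qquad g_{r_i}=s_{i,r_i+1}. \tag{6}$$

If $b\ge a+2$ in (b), then (6) gives $g_a>-L$ and $g_{b-1}<L$. This contradicts $g_{b-1}\ge g_a+2L$.

For (c), if $Y=\{(i,a)\}$, take $t_i=2aL$. If $Y=\{(i,a),(i,a+1)\}$, choose $t_i$ so that $g_a$ has the value which (6) and the $\sigma_v$ prescribe; then $|g_a|\le L$. In both cases choose $\lambda_i$ so that one vertex in $Y$ has its prescribed value. All of $Y$ then has the prescribed values. If $a'$ and $a''$ are the first and last positions in $Y$, we have $g_b\le-L$ for $b<a'$ and $g_b\ge L$ for $b\ge a''$. By (6), the remaining slacks are at least $L$. □

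Denote the inequalities (3) by $v$ and the inequalities (4) by $[e,j]$. Each inequality has a *support* and a *level*. Those of $v$ are $\{v\}$ and 0. Those of $[e,j]$ are the set of endpoints of $e$ and $\chi(e)$. Two inequalities *conflict* if one of the following holds:

(C1) Their supports contain, respectively, positions $(i,a)$ and $(i,b)$ with $|a-b|\ge2$.

(C2) Their supports contain, respectively, the two endpoints of an edge $f$, and $\chi(f)$ exceeds both levels.

(C3) One of them is $[e,j]$ and the support of the other meets $V_j$.

(C4) They are $[e,j]$ and $[f,l]$ with $e<f$ and $j>l$.

Note that no inequality conflicts with itself. We regard an independent transversal as a set of $k$ inequalities of type (3).

PROPOSITION 3.3. *A set $S$ of inequalities is the tight set of a point of $P(G)$ if and only if it contains no conflicting pair and no independent transversal.*

*Proof.* Let $S$ be the tight set of a point of $P(G)$. Suppose that $v$ lies in the support of a member of $S$ of level $c$. Then $s_v=0$ if $c=0$, and $s_v\le4^c+1$ otherwise. In particular $s_v<L$, so Lemma 3.2(b) excludes (C1). We also have $s_v<\delta_f/2$ whenever $\chi(f)>c$. A conflict (C2) would therefore violate the inequalities (4) of the edge $f$, which exist because $k\ge3$.

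Let $[e,j]\in S$. By Lemma 3.2(a), the two parts meeting $e$ have $\lambda_i<\Lambda$. By (5), some part $l$ has $\lambda_l\ge\rho_0$, so $[e,l]$ is one of the inequalities. Comparing it with the tight inequality $[e,j]$ gives

$$\lambda_j\ge\lambda_l+el-ej\ge\rho_0-mk\ge\Lambda.$$

Lemma 3.2(a) now excludes (C3).

If $[e,j],[f,l]\in S$, then neither $V_j$ nor $V_l$ meets $e$ or $f$, by what was just shown. So $[e,l]$ and $[f,j]$ are also inequalities, and comparison gives $e(j-l)\ge\lambda_l-\lambda_j\ge f(j-l)$. This excludes (C4).

Finally, if $S$ contained a vertex of each part, all $\lambda_i$ would be less than $\Lambda$, contrary to (5).

Conversely, let $S$ contain no conflicting pair and no independent transversal. Let $U$ be the union of the supports of its members, and call part $i$ *low* if $U\cap V_i\ne\emptyset$. Let $F$ and $J$ be the sets of edges $e$ and of indices $j$ that occur in the members $[e,j]$ of $S$. By (C3), no part in $J$ is low.

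If $F=\emptyset$, some part $j$ is not low, for otherwise $S$ would contain a transversal, which would be independent by (C2). In that case put $J=\{j\}$. In all cases, write $J=\{j_1<\dots<j_w\}$ with $w\ge1$.

For each $\rho\in[\rho_0,R]$ we construct a solution of (3)–(4) whose tight set is $S$. Equation (5) is dealt with last.

*Step 1: heights of the parts that are not low.* If $F\neq\emptyset$, let $e_a^-$ and $e_a^+$ be the smallest and largest $e$ with $[e,j_a]\in S$. By (C4), $e_a^+\le e_{a+1}^-$. For $a<w$ put $\mu_a=(e_a^++e_{a+1}^-)/2$. Define

$$\lambda_{j_1}=\rho,\qquad \lambda_{j_{a+1}}=\lambda_{j_a}-\mu_a(j_{a+1}-j_a)\quad(1\le a<w).$$

Then $\Lambda\le\rho-mk\le\lambda_j\le\rho$ for $j\in J$. For the other parts that are not low, put $\lambda_i=\Lambda$.

Fix $e\in F$. The increments of the sequence $\lambda_{j_a}+ej_a$ are $(e-\mu_a)(j_{a+1}-j_a)$. If $[e,j_c]\in S$, then

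$$\mu_a\le e^-_{a+1}\le e\quad\text{for } a<c,\qquad\qquad \mu_a\ge e^+_a\ge e\quad\text{for } a\ge c.$$

So the sequence is largest at $c$. These inequalities also show that $\mu_a=e$ forces $e_a^+=e_{a+1}^-=e$, in which case both $[e,j_a]$ and $[e,j_{a+1}]$ belong to $S$. Hence the maximum in

$$\tau_e=\delta_e+\max_{j\in J}\frac{\lambda_j+ej}{M}$$

is attained exactly at those $j$ for which $[e,j]\in S$. Note that $\delta_e\le\tau_e\le\delta_e+1$.

*Step 2: slacks on $U$.* Put $\sigma_v=0$ for each position $v\in S$. Then treat the edges of $F$ in order of nondecreasing color. When $e=\{u,v\}$ is reached, at least one endpoint has no value yet. Otherwise both would lie in supports of members of $S$ of level less than $\chi(e)$, contrary to (C2). If neither has a value, put $\sigma_u=\sigma_v=\tau_e/2$. If $u$ has one, put $\sigma_v=\tau_e-\sigma_u$.

By induction, a value assigned while treating $e$ lies in $[\delta_e/2,\delta_e+1]$. Indeed, an earlier value at an endpoint of $e$ is either 0 or comes from an edge of smaller color, and so is less than $\delta_e/2$. Every $v\in U$ has now received a value in $[0,L]$.

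*Step 3: the remaining coordinates.* For a low part, (C1) shows that its positions in $U$ form a set $Y$ as in Lemma 3.2(c). Take $(t_i,\lambda_i)$ from that lemma. Then $0\le\lambda_i<\Lambda$.

For any other part, $U$ contains no vertex and, by (C1), at most one end. Such an end has value 0. Take $t_i=L$ or $t_i=(2r_i+1)L$ so as to make that end tight, and $t_i=2L$ if there is none. Using Lemma 3.2(a), we now have

$$s_v=\sigma_v\quad(v\in U),\qquad s_v\ge L\quad(v\notin U),\qquad 0\le\lambda_i\le\rho\quad(1\le i\le k).$$

*Step 4: verification.* All inequalities (3) hold, and exactly those in $S$ are tight.

Let $e=\{u,v\}\in F$, so that $s_u+s_v=\tau_e$. For $j\in J$, Step 1 shows that $[e,j]$ holds and is tight exactly when it belongs to $S$. For $j\notin J$ it is strict, because $\lambda_j+ej\le\Lambda+mk<\lambda_{j_1}+ej_1$.

Let $e\notin F$. By (C2), some endpoint $u$ of $e$ lies in the support of no member of $S$ of level less than $\chi(e)$. Either $u\notin U$, and then $s_u\ge L$, or $u$ received its value from an edge $f\ne e$. In the latter case $\chi(f)>\chi(e)$, so $s_u\ge\delta_f/2\ge2\delta_e$. In both cases $s_u>\delta_e+1$, and all inequalities $[e,j]$ are strict.

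The point constructed depends continuously on $\rho$. The sum of the $\lambda_i$ is at most $k\rho_0=R$ when $\rho=\rho_0$, and at least $R$ when $\rho=R$. Hence (5) holds for some $\rho$. □

*Proof of Theorem 3.1.* By Proposition 3.3, every subset of a tight set of $P(G)$ is again a tight set. If a row $\pi$ of a tight set $S$ depended linearly on the others, it would be tight wherever they are, and $S\setminus\{\pi\}$ could not be a tight set. So $P(G)$ is nondegenerate. The empty set and all singletons are tight sets, so $P(G)$ has dimension $2k-1$ and every inequality defines a facet.

An independent transversal contains no conflicting pair. The minimal nonfaces are therefore exactly the conflicting pairs and the independent transversals. This proves the case $\ell=h=k$.

In general, first add to $G$ a further $\ell-k$ parts, each consisting of one isolated vertex. The polytope then has dimension $2\ell-1$. If $h\ge\ell$, take its product with a cube of dimension $h-\ell$; this adds only minimal nonfaces with two elements. If $h<\ell$, substitute $t_i=L$ in $\ell-h$ of the added parts and delete the inequalities of their ends. In such a part the end $(i,0)$ conflicts only with $(i,2)$, so Proposition 3.3 continues to describe the tight sets among the remaining inequalities. Since one may take $q\le m$, all coefficients have polynomial length. □

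### 3.2. Consequences.

THEOREM 3.4. *Deciding whether a polytope given by its facet inequalities is flag is strongly* coNP-*complete. It remains strongly* coNP-*hard for simple polytopes.*

*Proof.* A minimal nonface with three or more elements can be checked by linear programming, so the problem is in coNP.

Satisfiability is NP-complete when each clause has three distinct variables and each variable occurs in at most four clauses (Tovey [22]). Take one part for each clause, one vertex for each occurrence of a literal, and an edge between any two complementary occurrences. The formula is satisfiable if and only if this graph $G$ has an independent transversal, that is, if and only if $P(G)$ is not flag.

The degrees in $G$ are at most 3, so a greedy coloring gives $q\le5$. After (4) is multiplied by $M$, all coefficients are integers bounded by a polynomial in the size of the formula. □

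The next two results use the Gale transform. Let $P=\{z:Az\le b\}$ be a simple polytope, and let $W=\{z_0b-Az:z_0\in\mathbb R,\ z\in\mathbb R^p\}$. As $P$ is bounded and full-dimensional, $W$ has dimension $p+1$, and its nonzero nonnegative vectors are the positive multiples of the slack vectors of points of $P$. Let the columns of a rational matrix $\Gamma$ form a basis of $W^\perp$, and let $\gamma_1,\dots,\gamma_N$ be its rows. Then

$$I\text{ is a nonface of }P\quad\Longleftrightarrow\quad 0\notin\operatorname{conv}\{\gamma_i:i\notin I\}. \tag{7}$$

COROLLARY 3.5. *Unless* P = NP, *no output-polynomial algorithm lists the minimal nonfaces of a simple polytope. The same holds for the anti-simplices of a finite subset of $\mathbb Q^n$, with $n$ part of the input, even if no $n$ of the points contain the origin in their convex hull.*

*Proof.* We use the argument of Lawler, Lenstra, and Rinnooy Kan [17]. A flag polytope has at most $\binom N2$ minimal nonfaces. Run the supposed algorithm for the time it is allowed on an output of that size. The polytope is flag if and only if the algorithm stops and has produced only pairs. By Theorem 3.4, this gives P = NP.

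By (7), the anti-simplices of $\gamma_1,\dots,\gamma_N$ are the complements of the minimal nonfaces. Here $n=N-p-1$. A tight set has at most $p$ elements, so at least $n+1$ points are needed to contain the origin. Points that coincide can be separated by positive scaling, which does not affect (7). □

THEOREM 3.6. *Given $B^2$ and $d^2$, it is* coNP-*complete to decide whether, for every $b$, every feasible solution of* (1) *satisfying* (2) *is optimal. This holds even if $d^2=(1,\dots,1)$, the feasible sets of* (1) *are bounded, and every relation* (2) *has exactly two terms.*

*Proof.* By the proof of Proposition 2.1, a counterexample is specified by its vector $\alpha$ and can be checked by linear programming. So the problem is in coNP.

For hardness, take $P=P(G)$ from Theorem 3.4, and let $\mathbf 1$ denote a vector of ones. For each conflicting pair $I$, use (7) and linear programming to find $v$ with $\gamma_iv\le-2$ for all $i\notin I$. As $I$ is a minimal nonface, $\gamma_iv\ge0$ for $i\in I$. So the entries of $\beta^I=\mathbf 1+\Gamma v$ are at least 1 on $I$ and at most $-1$ elsewhere.

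Let $B^2$ have all the $\beta^I$ as columns. For one fixed pair $I_0$ and each column $\Gamma_l$ of $\Gamma$, add also the column $\beta^{I_0}+\varepsilon\Gamma_l$. Here $\varepsilon>0$ is chosen so that all entries of $\varepsilon\Gamma$ have absolute value less than 1. Put $d^2=\mathbf 1$. The relations (2) now say that each conflicting pair contains a tight row. Moreover,

$$uB^2=\mathbf 1\quad\Longleftrightarrow\quad u\Gamma=0\ \text{ and }\ \textstyle\sum_iu_i=1. \tag{8}$$

There is a $u\ge0$ satisfying (8), and it gives $\sum_jy_j\le ub$ for every feasible $y$. Thus the feasible sets are bounded.

Suppose that $P$ is flag and that a feasible $y$ satisfies (2). The rows of $B^2$ that are slack at $y$ contain no conflicting pair, so they do not form a nonface. By (7) and (8), some $u\ge0$ vanishes on these rows and satisfies $uB^2=d^2$. Hence $y$ is optimal.

Suppose instead that $I$ is a minimal nonface with more than two elements. Take $y=\mathbf 1$, and choose $b$ so that $y$ is feasible and exactly the rows in $I$ are slack. Then (2) holds. Optimality would require a $u\ge0$ vanishing on $I$ with $uB^2=\mathbf 1$, which (7) and (8) exclude. □

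By scaling, the same instances are hard when $b$ is restricted to $[-1,1]^{m_2}$. So the difficulty is already present when the leader merely chooses the right-hand side in a box.

COROLLARY 3.7. *Assume the exponential time hypothesis, and let $\langle P\rangle$ denote the input length. There is no computable function $f$ for which flagness of simple polytopes of dimension $p$ can be decided in time $f(p)\langle P\rangle^{o(p)}$. Nor can the existence of a minimal nonface with $\ell$ elements in such a polytope be decided in time $f(\kappa)\langle P\rangle^{o(\kappa)}$, where $\kappa=\min\{\ell,p+1-\ell\}$.*

*Proof.* Under the hypothesis, the existence of an independent transversal, also called a multicolored independent set, cannot be decided in time $f(k)|V|^{o(k)}$ (see Cygan et al. [8, Chap. 14]). Apply Theorem 3.1 with $\ell=h=k$, so that $p=2k-1$ and $\kappa=k$. □

The construction also has a consequence in which no coordinates appear. We use two facts from Stanley [20, Chap. II]. The boundary complex of a simplicial polytope is Gorenstein over every field. A Gorenstein complex is pure and connected through faces of codimension one, and each such face lies in at most two maximal faces.

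COROLLARY 3.8. *Over any fixed field, it is* coNP-*hard to decide whether the complex of independent sets of a graph is Gorenstein.*

*Proof.* Take $G$ from Theorem 3.4; we may assume that it has an edge. Let $\Delta$ be the complex of tight sets of $P(G)$, which is the boundary complex of the polar polytope. Let $\Delta'\supseteq\Delta$ be the complex of independent sets of the graph of conflicts. If $P(G)$ is flag, then $\Delta'=\Delta$ is Gorenstein.

Conversely, let $\Delta'$ be Gorenstein. A member of $\Delta'$ containing some $[e,j]$ misses $V_j$, and so belongs to $\Delta$. The two complexes therefore share a maximal face and have the same dimension. Every face of codimension one in $\Delta$ already lies in two maximal faces of $\Delta$. Connectivity then forces $\Delta'=\Delta$, so $P(G)$ is flag. □

## 4. Algorithm.

### 4.1. Counting long minimal nonfaces.

Short minimal nonfaces can be found by trying all small sets. For long ones there are in general exponentially many candidates. We show that they can nevertheless be counted, and then found, by examining small sets only. Call $p+1-|I|$ the *deficiency* of a minimal nonface $I$. It is nonnegative for a nondegenerate polyhedron.

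Let $P=\{z:Az\le b\}$ be a simple polytope. Let $\mathcal I\subseteq\mathbb Q[X_1,\dots,X_N]$ be the ideal generated by the monomials $\prod_{i\in I}X_i$, where $I$ ranges over the minimal nonfaces. Put

$$\theta_l=\sum_{i=1}^NA_{il}X_i\quad(1\le l\le p),\qquad H=\mathbb Q[X]\big/\big(\mathcal I+(\theta_1,\dots,\theta_p)\big).$$

Let $H_j$ be the part of $H$ of degree $j$, with $H_j=0$ for $j<0$. Choose $n=N-p$ linear forms $\xi_1,\dots,\xi_n$ that complete the $\theta_l$ to a basis. We use the following standard facts (Stanley [20, Chaps. I–III], Bruns and Herzog [5, Chaps. 1, 3, 5]).

(F1) The $\theta_l$ form a regular sequence on $\mathbb Q[X]/\mathcal I$. Consequently the graded Betti numbers of $\mathbb Q[X]/\mathcal I$ over $\mathbb Q[X]$ equal those of $H$ over $\mathbb Q[\xi]$.

(F2) $H_p$ has dimension one, $H_j=0$ for $j>p$, and multiplication $H_j\times H_{p-j}\to H_p$ is a perfect pairing.

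THEOREM 4.1. *Let $P$ be a simple polytope and let $0\le h\le p$. Consider the linear maps*

$$H_{h-1}\xrightarrow{\ \varphi\ }(H_h)^n\xrightarrow{\ \psi\ }(H_{h+1})^{\binom n2},\qquad \varphi(f)=(\xi_if)_i,\qquad \psi(g)=(\xi_ig_j-\xi_jg_i)_{i<j}. \tag{9}$$

*The number of minimal nonfaces of deficiency $h$ equals $\dim\ker\psi-\operatorname{rank}\varphi$. It is at most $N^{h+1}$, and it can be computed in time $N^{O(h+1)}\langle P\rangle^{O(1)}$.*

*Proof.* Let $\ell=p+1-h$. The required number is the number of minimal generators of $\mathcal I$ of degree $\ell$. By (F1), it is the dimension of $\operatorname{Tor}_1^{\mathbb Q[\xi]}(H,\mathbb Q)$ in degree $\ell$. The Koszul complex exhibits this space as the middle homology of

$$(H_{\ell-2})^{\binom n2}\longrightarrow(H_{\ell-1})^n\longrightarrow H_\ell. \tag{10}$$

The second map is $g\mapsto\sum_i\xi_ig_i$. The first sends an element $f$ in component $(i,j)$ to the vector with $\xi_if$ in component $j$ and $-\xi_jf$ in component $i$.

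Multiplication by $\xi_i$ is self-adjoint for the pairing in (F2). Hence (9) is the transpose of (10), and their middle homologies have equal dimension. This dimension is at most $n\dim H_h\le N^{h+1}$.

The space $H_j$ is spanned by the monomials of degree $j$, of which there are at most $N^j$. The relations among them are spanned by the monomials whose support is a nonface, and by the products of the $\theta_l$ with monomials of degree $j-1$. For $j\le h+1$, these are obtained by testing all sets of at most $h+1$ inequalities with linear programming. Gaussian elimination then gives the ranks in (9). □

COROLLARY 4.2. *For any set $Z$ of inequalities of a simple polytope, the number $\nu_h(Z)$ of minimal nonfaces of deficiency $h$ that contain $Z$ can be computed in time $N^{O(h+1)}\langle P\rangle^{O(1)}$.*

*Proof.* We iterate the wedge construction of Klee and Walkup [15]. Let $s_i$ denote the slack of inequality $i$. For each $i\in Z$, introduce $h+1$ new variables and replace $s_i\ge0$ by the $h+2$ *copies*

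$$w_{i1}\ge0,\quad\dots,\quad w_{i,h+1}\ge0,\qquad s_i-\sum_jw_{ij}\ge0.$$

An inequality outside $Z$ is its own only copy. Any $h+1$ copies of $i\in Z$ are linearly independent in the variables $w_{ij}$, and all $h+2$ are tight exactly when $s_i=0$. So the result is a simple polytope of dimension $p+(h+1)|Z|$ with at most $(h+2)N$ facets.

A set of copies is a nonface if and only if the inequalities all of whose copies it contains form a nonface of $P$. The new minimal nonfaces therefore consist of all copies of the members of a minimal nonface $I$ of $P$. The deficiency of such a set is

$$(p+1-|I|)+(h+1)\,|Z\setminus I|.$$

This equals $h$ if and only if $I$ has deficiency $h$ and contains $Z$. Now apply Theorem 4.1, noting that $h\le N$. □

### 4.2. Listing.

The input is a nonempty, pointed, nondegenerate polyhedron and an integer $\ell$ with $1\le\ell\le p+1$.

ALGORITHM MN

**a. Short relations.** Put $h=p+1-\ell$. If $\ell\le h$, test all sets of at most $\ell$ inequalities by linear programming, output the minimal nonfaces with $\ell$ elements, and stop.

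**b. Initialization.** Add the inequality $\sum_is_i\le K$, where $K$ has polynomial length and exceeds the sum of the slacks at every vertex. Delete all inequalities that are never tight. Set $\mathcal R=\emptyset$.

**c. Completeness test.** If $|\mathcal R|=\nu_h(\emptyset)$, output the members of $\mathcal R$ that do not contain the added inequality, and stop. Otherwise set $Z=\emptyset$.

**d. Extension.** Find $i\notin Z$ such that $\nu_h(Z\cup\{i\})$ exceeds the number of members of $\mathcal R$ containing $Z\cup\{i\}$, and add $i$ to $Z$. Repeat until $|Z|=\ell$.

**e. Updating.** Add $Z$ to $\mathcal R$ and return to step c.

THEOREM 4.3. *For a nonempty, pointed, nondegenerate polyhedron, Algorithm* MN *lists all minimal nonfaces with $\ell$ elements in time $N^{O(\kappa+1)}\langle P\rangle^{O(1)}$, where $\kappa=\min\{\ell,p+1-\ell\}$.*

*Proof.* The case $\ell\le h$ is clear. Otherwise $\ell\ge2$, so the inequalities deleted in step b belong to none of the required sets.

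As the polyhedron is pointed, the added inequality makes it bounded, and every nonempty face contains a vertex. The added inequality is strict at that vertex. This has two consequences. First, a set of original inequalities is a nonface after step b if and only if it was one before. Second, wherever the added inequality is tight, its row is independent of the other tight rows. So step b produces a simple polytope of dimension $p$, whose minimal nonfaces of size $\ell$ avoiding the added inequality are the required ones.

Throughout step d, $Z$ is contained in a minimal nonface with $\ell$ elements that is not in $\mathcal R$. Hence a suitable $i$ exists while $|Z|<\ell$, and step e adds a new minimal nonface. By Theorem 4.1 there are at most $(N+1)^{h+1}$ iterations. Each uses $O(N^2)$ applications of Corollary 4.2. □

The polyhedron $D$ of Proposition 2.1 is pointed. So if $D$ is nondegenerate, every minimal valid relation has at most $m_2+1$ terms, and for fixed $h$ those with at least $m_2+1-h$ terms can be listed in polynomial time. By Corollary 3.7, the exponent in Theorem 4.3 cannot be reduced to $o(\kappa)$ unless the exponential time hypothesis fails.

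## 5. An example.

Let $G$ have four parts with one vertex each, and a single edge, which joins the first two parts. Then $\delta_1=4$, $L=16$, $R=288$, and $M=292$. To obtain a three-dimensional picture, fix $t_i=L$ for all $i$, so that $s_{i1}=\lambda_i$. Before any cut is made, we have the tetrahedron

$$\lambda_1,\lambda_2,\lambda_3,\lambda_4\ge0,\qquad\lambda_1+\lambda_2+\lambda_3+\lambda_4=288.$$

Its only minimal nonface is the transversal $\{1,2,3,4\}$.

Suppose first that the edge is enforced by the single cut $\lambda_1+\lambda_2\ge4$, numbered 5. The result is a triangular prism with minimal nonfaces $\{1,2\}$ and $\{3,4,5\}$. A long nonface survives although $G$ has no independent transversal.

The inequalities (4) are instead

$$\lambda_1+\lambda_2\ge4+\frac{\lambda_3+3}{292},\qquad\lambda_1+\lambda_2\ge4+\frac{\lambda_4+4}{292}.$$

The first cannot be tight when $\lambda_3=0$, and the second cannot be tight when $\lambda_4=0$. These two pairs and $\{1,2\}$ are the only minimal nonfaces. The polytope is a combinatorial cube, and it is flag.

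We now apply Theorem 4.1 to the prism, with $p=3$ and $h=1$. After $\lambda_4$ is eliminated, the forms $\theta_l$ are, up to sign,

$$X_1-X_4+X_5,\qquad X_2-X_4+X_5,\qquad X_3-X_4.$$

Take $\xi_1=X_1$ and $\xi_2=X_3$. Testing pairs reveals only the nonface $\{1,2\}$, which gives $\xi_1^2=0$. So $H_0$, $H_1$, and $H_2$ have dimensions 1, 2, and 2. The maps $\varphi$ and $\psi$ have ranks 1 and 2. The number of minimal nonfaces with three elements is thus $4-2-1=1$, and it has been obtained without testing any triple.

## 6. Concluding remarks.

A minimal valid relation violated by a given feasible but nonoptimal reply can be found in polynomial time, by Proposition 2.1 and linear programming. Generating relations as they are needed is therefore easy. What the results of §3 rule out, unless P = NP, is an efficient general method for completing the list or for recognizing that it is complete.

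Algorithm MN has not been implemented, and no claim is made about its practical speed. Its analysis uses nondegeneracy through (F1) and (F2). Whether minimal nonfaces of bounded deficiency can be listed in polynomial time for degenerate polytopes given by their facets is not settled here.
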